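# Empirical Bayes Prediction on Full Rooted Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product-form prior on full rooted trees allows exact Bayesian inference in data compression, image processing, and machine learning, provided that its hyperparameters are known. Learning them is a nonconvex problem for which no general guarantee has been available. In this paper, we treat this problem for likelihoods in which the leaves of the tree generate disjoint blocks of data. We give an algorithm that learns, in total variation, the marginal distribution of the data under the true hyperparameters. Its cost is polynomial in the size of the model, the inverse accuracy, and the inverse of the smallest nonzero node probability. The base tree may have any shape, the unknown leaf priors may differ from node to node, and no identifiability, separation, or rank condition is required. The result yields codes whose expected length is arbitrarily close to that of the Bayes code with the true hyperparameters. The algorithm does not estimate the hyperparameters, and it cannot be expected to. We prove that finding any hyperparameters that fit is NP-hard even when the data follow the model, and W[1]-hard on perfect base trees.

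## I. Introduction

### A. Objective of this study

In this paper, we study how to use the distribution on full rooted trees of Nakahara, Saito, Kamatsuka, and Matsushima [1] when its parameters are unknown. The distribution is defined on the subtrees of a base tree. Each node $v$ has a parameter $\alpha_v$, the probability that $v$ has children given that it is present. For a likelihood of product form, one pass over the base tree gives the marginal likelihood and the posterior.

When this distribution is a prior, the $\alpha_v$ are hyperparameters, and so are the priors of the leaf models. Suppose that we have many data sets, such as files or images, each generated from its own hidden tree. We would like to predict a new data set as well as if the hyperparameters were known. Hyperparameter learning is raised in [1, Secs. V and VI], where variational Bayesian methods are suggested for it.

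One can either estimate the prior or estimate the marginal distribution of the data directly. Efron [2] calls these $g$-modeling and $f$-modeling. We show that the two have different computational complexity on full rooted trees. The marginal distribution can be learned in polynomial time (Theorem 1). In contrast, under standard complexity assumptions, no polynomial-time algorithm finds hyperparameters that reproduce it (Theorem 2).

The novelty of the algorithm is its control of errors. The marginal distribution at a node is a bi-affine function of those at its children. If these functions are simply fitted from the leaves upward, the error bound is multiplied by a polynomial factor at every level. Instead, we pass the statistical tests used at each node down the tree, and we correct any descendant that fails them. The polynomial factor is then paid only once, whatever the depth.

### B. Examples of applications and previous studies

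Priors of this form are used for context trees [3], [4], quadtrees [5], and decision trees [6]. The hyperparameters are usually fixed in advance. Given candidates can be compared by exact Bayes factors [7], but this does not provide a search over one parameter per node. The sequel [8] to [1] also leaves the learning of hierarchical models as future work.

The marginal distribution in our setting is a tree-structured sum-product network. For such networks, local optimization methods [9] and bounds on the sample complexity [10] are known. Neither gives a polynomial-time learner.

It is also a latent tree model with many hidden states. Two-state models are learnable without further conditions [11]. For more states, spectral and sketching methods require lower bounds on singular values [12]–[14], and the general problem contains learning parity with noise [12]. Hidden Markov models can be learned without such bounds if the learner can sample conditionally on prefixes of its choice [15], [16]. These last two studies are the closest to ours in technique, but we use only independent samples. To our knowledge, no polynomial-time guarantee was known for the class treated here.

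We borrow several ideas. Linear equations for the cores of a tree tensor network appear in [14]. We select tests by the barycentric spanner method of [17]; such spanners are also used in [16]. We update coefficients by the relaxation method [18]. Tracing a discrepancy back to one faulty local equation resembles the treatment of counterexamples in automata learning [19]. That a larger output class can remove computational hardness goes back to [20].

### C. Organization of this paper

Section II fixes the notations. Section III defines the problem and states the main theorem, and Section IV proves it. Section V gives consequences for Bayes codes and the hardness theorem. Sections VI, VII, and VIII contain the discussion, future work, and conclusion.

## II. Notations used for full rooted trees

The base tree $\tau_{\mathrm p}$ is any finite rooted tree. It has root $v_\lambda$, node set $\mathcal V_{\mathrm p}$, leaf set $\mathcal L_{\mathrm p}$, and depth $d_{\max}$. We write $u\succ v$ if $u$ is a proper ancestor of $v$, and $u\succeq v$ if equality is allowed. A full rooted subtree $\tau$ contains the root, and each of its nodes has either all or none of its children. Its inner nodes and leaves form the sets $\mathcal I_\tau$ and $\mathcal L_\tau$.

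A data set is $\boldsymbol x=(x_\ell)_{\ell\in\mathcal L_{\mathrm p}}$, where each $x_\ell$ lies in a $\sigma$-finite measure space. Densities refer to product measures. The *block* of $v$ is $\boldsymbol x_v=(x_\ell)_{\ell:\,v\succeq\ell}$, and $h|_v$ is the marginal of $h$ on this block. We write $\otimes$ for a product of functions on disjoint blocks and $\|\cdot\|$ for the $L^1$ norm. Vector norms are written $|\cdot|_1$, $|\cdot|_2$, and $|\cdot|_\infty$.

## III. Definition of the learning problem

**Definition 1** ([1]). Let $\alpha_v\in[0,1]$, with $\alpha_v=0$ on $\mathcal L_{\mathrm p}$. The random tree $T$ has the distribution
$$p(\tau)=\prod_{v\in\mathcal I_\tau}\alpha_v\prod_{v\in\mathcal L_\tau}(1-\alpha_v).$$
We put $\iota_v:=\Pr\{v\in\mathcal I_T\}=\prod_{u\succeq v}\alpha_u$.

**Condition 1.** The likelihood is
$$p(\boldsymbol x\mid\tau)=\prod_{v\in\mathcal L_\tau}H_v(\boldsymbol x_v),\qquad H_v=\sum_{j=1}^r\omega_{v,j}h_{v,j},$$
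where $H_v$ and $h_{v,j}$ are probability densities on the block of $v$. The weights are unknown and satisfy $\sum_j|\omega_{v,j}|\le2$. We can sample from each $h_{v,j}$ and evaluate its marginal densities at unit cost.

If $r=1$, only $\boldsymbol\alpha$ is unknown. Nonnegative weights represent an unknown prior on $r$ leaf models. Signed weights will let us represent continuous priors exactly.

**Example 1.** Condition 1 is a special case of [1, Condition 3]. It includes the following models.

- In a quadtree with independent blocks, each $h_{v,j}$ may be a Gaussian texture model with any covariance, possibly depending on the size and position of the block.
- In a decision tree with fixed splitting rules and a fixed design, $x_\ell$ is the list of responses in cell $\ell$, and the $h_{v,j}$ are regression models.
- An observation at an inner node, as in [1, Example 7], can be placed on an additional leaf child of that node.

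Context trees are treated in Corollary 3.

**Definition 2.** The marginal density is $f(\boldsymbol x):=\sum_\tau p(\tau)p(\boldsymbol x\mid\tau)$. The learner receives independent training data sets drawn from $f$. It does not observe their trees.

**Theorem 1.** Assume Condition 1. Let $\rho,\varepsilon,\delta\in(0,1)$ be given, and suppose that each $\iota_v$ is either zero or at least $\rho$. There is an algorithm that, with probability at least $1-\delta$, outputs a function $\hat f$ with
$$\|\hat f-f\|\le\varepsilon .$$
The numbers of training data sets and arithmetic operations are polynomial in $|\mathcal V_{\mathrm p}|$, $r$, $1/\rho$, $1/\varepsilon$, and $\log(1/\delta)$. The function $\hat f$ and its marginals can be evaluated by a recursion of polynomial cost.

For the proof, we make the base tree binary. A node with one child receives a second leaf whose sample space is a single point. A node with more than two children is expanded by inserting nodes with $\alpha=1$. This changes neither $f$ nor $\rho$. Let $N\le3|\mathcal V_{\mathrm p}|$ be the resulting number of nodes, and put
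$$R:=Nr,\qquad D:=R+(R+1)^2,\qquad f_v:=f|_v .$$

For each $v$, list the densities $h_{u,j}|_v$ with $u\succeq v$ as $h^v_1,\dots,h^v_R$, with repetitions if necessary. If $v$ has children $c$ and $\bar c$, put
$$b_{c,0}:=f_c,\qquad b_{c,j}:=h^v_j|_c\quad(1\le j\le R),$$
and likewise for $\bar c$. Let $\boldsymbol w_v$ be the vector of the densities
$$h^v_j\quad(1\le j\le R),\qquad b_{c,i}\otimes b_{\bar c,j}\quad(0\le i,j\le R).$$
At a leaf, only the first group is present. We can sample from every entry of $\boldsymbol w_v$. For example, a sample from $f_c\otimes f_{\bar c}$ takes its two blocks from two different training data sets.

For a coefficient vector $\boldsymbol\beta$, let $\beta_{ij}$ denote the coefficient of $b_{c,i}\otimes b_{\bar c,j}$, and define
$$A_c(\boldsymbol\beta):=\sum_{i=0}^R\beta_{i0}b_{c,i},\qquad A_{\bar c}(\boldsymbol\beta):=\sum_{j=0}^R\beta_{0j}b_{\bar c,j}.$$
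Thus $A_c(\boldsymbol\beta)$ is the factor that multiplies $f_{\bar c}$ in $\langle\boldsymbol\beta,\boldsymbol w_v\rangle$. The proof of Theorem 1 uses the model only through the next lemma.

**Lemma 1.** For every $v$, there is $\boldsymbol\beta_v^*$ such that
$$f_v=\langle\boldsymbol\beta_v^*,\boldsymbol w_v\rangle,\qquad|\boldsymbol\beta_v^*|_1\le11/\rho,$$
and $\|A_c(\boldsymbol\beta_v^*)\|\le1$ for each child $c$ of $v$.

*Proof:* Either exactly one $u\succeq v$ is a leaf of $T$, or $v\in\mathcal I_T$. The first case contributes
$$M:=\sum_{u\succeq v}\Pr\{u\in\mathcal L_T\}\,H_u|_v$$
to $f_v$. This is a combination of the $h_j^v$ whose coefficients have absolute sum at most 2. If $\iota_v=0$, then $f_v=M$ and we take all $\beta_{ij}=0$.

Otherwise, given $v\in\mathcal I_T$, the blocks of $c$ and $\bar c$ are independent, with some densities $P_c$ and $P_{\bar c}$. Hence $f_v=M+\iota_vP_c\otimes P_{\bar c}$ and $f_c=M|_c+\iota_vP_c$. It follows that
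$$f_v=M+\iota_v^{-1}(f_c-M|_c)\otimes(f_{\bar c}-M|_{\bar c}).\tag{1}$$
Expanding (1) gives coefficients of absolute sum at most $2+9/\rho$, with $A_c=P_c$ and $A_{\bar c}=P_{\bar c}$. ∎

**Example 2.** Let the root have two leaves, each emitting a bit of unknown bias. Let $H_{v_\lambda}$ be an unknown distribution on $\{00,11\}$. List probabilities in the order $00,01,10,11$. Then $f=(0.4,0.1,0.1,0.4)$ satisfies (1) with
$$\alpha_{v_\lambda}=0.4,\quad M=(0.3,0,0,0.3),$$
and also with
$$\alpha_{v_\lambda}=0.45,\quad M=(0.2,0,0,0.35).$$
Therefore, $f$ need not determine $\boldsymbol\alpha$ or $\boldsymbol\beta_v^*$.

## IV. Learning of the marginal distribution

We fix the constants
$$B:=22D/\rho,\qquad\eta:=\min\{\varepsilon,(50NDB)^{-2}\},\qquad\xi:=\eta^2 .$$
The algorithm stores one vector $\boldsymbol\beta_v$ per node, initially zero. These vectors define, from the leaves upward,
$$\hat f_v:=\langle\boldsymbol\beta_v,\hat{\boldsymbol w}_v\rangle,\qquad e_v:=\hat f_v-f_v.\tag{2}$$
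Here, a hat on $\boldsymbol w_v$, $b_{c,j}$, or $A_c$ means that $f_c$ and $f_{\bar c}$ are replaced by $\hat f_c$ and $\hat f_{\bar c}$. We abbreviate $A_c(\boldsymbol\beta_v)$ to $A_c$. Functions with hats can be evaluated, although they may take negative values. For every $\boldsymbol\beta$,
$$\langle\boldsymbol\beta,\hat{\boldsymbol w}_v-\boldsymbol w_v\rangle=e_c\otimes A_{\bar c}(\boldsymbol\beta)+A_c(\boldsymbol\beta)\otimes e_{\bar c}+\beta_{00}\,e_c\otimes e_{\bar c}.\tag{3}$$

The algorithm proceeds in rounds. A round calls Bound$(c)$ for every nonroot node and Select$(v)$ for every node, as defined below. As soon as a coefficient vector is changed, a new round starts. The first round without a change is called *final*, and the output is $\hat f:=\hat f_{v_\lambda}$. Pseudocode is given in Appendix B.

### A. Tests and corrections

A *test* at $v$ is a randomized procedure that maps $\boldsymbol x_v$ to $\{-1,0,1\}$. We identify it with its mean $\psi(\boldsymbol x_v)$. If we can sample from $w$, we estimate $\int\psi w$ by averaging independent runs on fresh samples. In Lemmas 2–5, we assume that every such estimate has error at most $\xi$.

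**Definition 3.** We use the following procedures.

- **Correct$(v,\boldsymbol g,y)$.** If $\langle\boldsymbol g,\boldsymbol\beta_v\rangle>y+4B\xi$, replace $\boldsymbol\beta_v$ by $\boldsymbol\beta_v-(2B\xi/D)\boldsymbol g$ and start a new round.
- **Verify$(v,\psi)$.** Obtain estimates $\boldsymbol g$ of $\int\psi\boldsymbol w_v$ and $y$ of $\int\psi f_v$. Call Correct$(v,\boldsymbol g,y)$ and Correct$(v,-\boldsymbol g,-y)$, and return $\boldsymbol g$.
- **Bound$(c)$.** Let $v$ be the parent of $c$, and let $\psi=\operatorname{sgn}\hat A_c$. Estimate $\int\psi b_{c,j}$ for $0\le j\le R$. Form $\boldsymbol g$ by putting these values in the coordinates that occur in $A_c$ and zeros elsewhere. Then $\langle\boldsymbol g,\boldsymbol\beta_v\rangle$ estimates $\int\psi A_c$. Call Correct$(v,\boldsymbol g,1)$.

**Lemma 2.** There are at most $N/\xi^2$ changes in total. At all times, $|\boldsymbol\beta_v|_1\le B$ and $|\boldsymbol\beta_v-\boldsymbol\beta_v^*|_1\le B$. If Verify$(v,\psi)$ returns $\boldsymbol g$, then
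$$|\langle\boldsymbol g,\boldsymbol\beta_v-\boldsymbol\beta_v^*\rangle|\le6B\xi,\qquad\Big|\int\psi\,\big(\langle\boldsymbol\beta_v,\boldsymbol w_v\rangle-f_v\big)\Big|\le6B\xi.\tag{4}$$

*Proof:* By Lemma 1, every call of Correct satisfies
$$\langle\boldsymbol g,\boldsymbol\beta_v^*\rangle\le y+(B+1)\xi\le y+2B\xi .$$
This holds for every test, however inaccurate the current $\hat f_v$ may be. Hence a change implies $\langle\boldsymbol g,\boldsymbol\beta_v-\boldsymbol\beta_v^*\rangle>2B\xi$. Since $|\boldsymbol g|_2^2\le D$, the change decreases $|\boldsymbol\beta_v-\boldsymbol\beta_v^*|_2^2$ by at least $(2B\xi)^2/D$.

The initial value is at most $(11/\rho)^2=(B/2D)^2$. Thus each node has at most $1/\xi^2$ changes, and $|\boldsymbol\beta_v-\boldsymbol\beta_v^*|_1\le11\sqrt D/\rho$ throughout. Both norm bounds follow.

If Verify returns, then $|\langle\boldsymbol g,\boldsymbol\beta_v\rangle-y|\le4B\xi$. In each inequality of (4), the estimation errors add at most $(B+1)\xi$. ∎

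### B. Passing a test to the descendants

To pass a test from $v$ to one child, (3) tells us to integrate the other block against a signed function such as $A_c$. Sampling its terms separately would cost a factor of order $B$ at every level. We use rejection sampling so that the terms cancel first.

**Definition 4.** Put
$$\nu_c:=\sum_{j=0}^Rb_{c,j},\qquad\hat\nu_c:=\sum_{j=0}^R|\hat b_{c,j}|,\qquad\chi_c:=\frac{\hat A_c}{B\hat\nu_c}\in[-1,1],$$
with $0/0=0$. The procedure **Draw$(c)$** makes at most $m:=\lceil NB(R+1)\rceil$ trials. A trial draws $z$ from $\nu_c/(R+1)$ and accepts it with probability $|\chi_c(z)|$. At the first acceptance, it returns $z$ and $s=\operatorname{sgn}\chi_c(z)$. If no trial is accepted, it returns the last $z$ and $s=0$.

Let $S_c$ be the signed density of the output, that is, $\mathbb E[s\,\varphi(z)]=\int\varphi S_c$ for bounded $\varphi$.

**Lemma 3.** In the final round, if $\|e_c\|\le\eta$, then there is $\kappa_c\in[0,1+2/N]$ such that
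$$\|A_c-\kappa_cS_c\|\le2B\eta .$$

*Proof:* Put $A':=B\chi_c\nu_c$. Since $\hat A_c=B\chi_c\hat\nu_c$ and $\|\hat\nu_c-\nu_c\|\le\eta$, we have $\|A'-\hat A_c\|\le B\eta$. Also $\|\hat A_c-A_c\|\le B\eta$, so $\|A_c-A'\|\le2B\eta$.

Because Bound$(c)$ made no change, $\int A_c\operatorname{sgn}\hat A_c\le1+5B\xi$. Therefore,
$$\|A'\|\le\|\hat A_c\|+B\eta\le1+5B\xi+2B\eta\le1+1/N .$$

Put $K:=B(R+1)$. One trial is accepted with probability $a=\|A'\|/K$ and contributes the signed density $A'/K$. Hence $S_c=\Lambda A'/K$, where $\Lambda:=\sum_{i=0}^{m-1}(1-a)^i$. We have $a\Lambda=1-(1-a)^m$ and $\Lambda/m\ge(1-a)^m$, so $1/\Lambda\le a+1/m$. Thus $A'=\kappa_cS_c$ with
$$\kappa_c=K/\Lambda\le\|A'\|+K/m\le1+2/N.\qquad∎$$

**Definition 5.** The procedure **Descend$(u,\psi)$** calls Verify$(u,\psi)$. Then, for each child $c$ of $u$, it calls Descend$(c,\psi_c)$. The test $\psi_c$ obtains $(z,s)$ from Draw$(\bar c)$, where $\bar c$ is the sibling of $c$, and outputs $s\,\psi(\boldsymbol x_c,z)$.

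**Lemma 4.** Suppose that Descend$(u,\psi)$ is called in the final round, and that $\|e_{u'}\|\le\eta$ whenever $u\succeq u'$. Then
$$\Big|\int\psi e_u\Big|\le82NB\xi .$$

*Proof:* We have
$$e_u=\big(\langle\boldsymbol\beta_u,\boldsymbol w_u\rangle-f_u\big)+\langle\boldsymbol\beta_u,\hat{\boldsymbol w}_u-\boldsymbol w_u\rangle .$$
By (4), the first term contributes at most $6B\xi$. At a leaf, the second term is zero.

At an inner node, apply (3) to the second term. Replace $A_c$ and $A_{\bar c}$ by $\kappa_cS_c$ and $\kappa_{\bar c}S_{\bar c}$, and drop the term containing $e_c\otimes e_{\bar c}$. By Lemma 3, these replacements cost at most $2B\eta^2+2B\eta^2+B\eta^2=5B\xi$ in $L^1$. Therefore,
$$\Big|\int\psi e_u\Big|\le11B\xi+\Big(1+\frac2N\Big)\Big(\Big|\int\psi_ce_c\Big|+\Big|\int\psi_{\bar c}e_{\bar c}\Big|\Big).$$
Expanding this inequality down to the leaves gives at most $N(1+2/N)^N\cdot11B\xi\le82NB\xi$. ∎

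The hypothesis of Lemma 4 allows errors of order $\eta$. Its conclusion is that the errors visible to the test are of order $\eta^2$.

### C. Selection of the tests

We next choose a few tests at $v$ that control the $L^1$ norm on the whole span of $\hat{\boldsymbol w}_v$.

**Definition 6.** The procedure **Select$(v)$** starts from the matrix $\Gamma=\xi I$, whose size is the dimension of $\boldsymbol w_v$.

1. Let $\boldsymbol\gamma_i$ be the columns of $\Gamma^{-1}$, and put $\phi_i:=\operatorname{sgn}\langle\boldsymbol\gamma_i,\hat{\boldsymbol w}_v\rangle$. For each $i$, obtain $\boldsymbol g_i$ from Verify$(v,\phi_i)$.
2. Suppose that $|\langle\boldsymbol z,\boldsymbol\gamma_i\rangle|>2$ for some $i$, where $\boldsymbol z$ is either $\boldsymbol g_i$ or $\xi$ times a coordinate vector. Then replace row $i$ of $\Gamma$ by $\boldsymbol z$ and return to step 1.
3. For each $i$, each child $c$ of $v$, and each $0\le j\le R$, call Descend at $c$ with the test that draws $z$ from $b_{\bar c,j}$ and outputs $\phi_i(\boldsymbol x_c,z)$.

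A replacement multiplies $\det\Gamma$ by $\langle\boldsymbol z,\boldsymbol\gamma_i\rangle$, and all entries of $\Gamma$ lie in $[-1,1]$. Hence $\Gamma$ stays invertible, and there are at most $D\log_2(D/\xi)$ replacements.

**Lemma 5.** In the final round, suppose that $\|e_u\|\le\eta$ whenever $v\succ u$. Then
$$\|\langle\boldsymbol\beta_v-\boldsymbol\beta_v^*,\hat{\boldsymbol w}_v\rangle\|\le2004\,ND^2B^2\xi .$$

*Proof:* Consider the last $\Gamma$ in Select$(v)$. Each entry of $\hat{\boldsymbol w}_v-\boldsymbol w_v$ is one of
$$0,\qquad e_c\otimes b_{\bar c,j},\qquad b_{c,j}\otimes e_{\bar c},\qquad e_c\otimes b_{\bar c,0}+b_{c,0}\otimes e_{\bar c}+e_c\otimes e_{\bar c}.$$
By step 3 and Lemma 4, its integral against $\phi_i$ is at most $164NB\xi+\eta^2$ in absolute value. Including the estimation error,
$$\Big|\int\phi_i\hat{\boldsymbol w}_v-\boldsymbol g_i\Big|_\infty\le166NB\xi .$$
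Since step 2 found no replacement, $|\langle\boldsymbol g_i,\boldsymbol\gamma_i\rangle|\le2$ and $|\boldsymbol\gamma_i|_1\le2D/\xi$. Thus
$$\|\langle\boldsymbol\gamma_i,\hat{\boldsymbol w}_v\rangle\|=\Big\langle\boldsymbol\gamma_i,\int\phi_i\hat{\boldsymbol w}_v\Big\rangle\le2+332NDB\le334NDB.\tag{5}$$

Let $\boldsymbol z_i$ be the rows of $\Gamma$. Then
$$\boldsymbol\beta_v-\boldsymbol\beta_v^*=\sum_i\langle\boldsymbol z_i,\boldsymbol\beta_v-\boldsymbol\beta_v^*\rangle\,\boldsymbol\gamma_i .$$
Each row is $\xi$ times a coordinate vector or was returned by Verify in this round. By Lemma 2, each of the at most $D$ coefficients is at most $6B\xi$ in absolute value. Combining this with (5) proves the lemma. ∎

### D. Proof of Theorem 1

Let $N_v$ be the number of nodes in the subtree of $v$. We prove by induction from the leaves that $\|e_v\|\le N_v\eta/N$ in the final round. This time we expand with the true coefficients:
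$$e_v=\langle\boldsymbol\beta_v-\boldsymbol\beta_v^*,\hat{\boldsymbol w}_v\rangle+\langle\boldsymbol\beta_v^*,\hat{\boldsymbol w}_v-\boldsymbol w_v\rangle .$$
The induction hypothesis allows us to apply Lemma 5 to the first term. By (3) and Lemma 1, the second term has norm at most $\|e_c\|+\|e_{\bar c}\|+B\eta^2$, and it is zero at a leaf. Therefore,
$$\|e_v\|\le\|e_c\|+\|e_{\bar c}\|+2500ND^2B^2\eta^2\le\|e_c\|+\|e_{\bar c}\|+\eta/N,$$
where the child terms are absent at a leaf. This completes the induction, and $\|\hat f-f\|\le\eta\le\varepsilon$.

It remains to justify the estimates and count the cost. We stop after at most $N/\xi^2+1$ rounds in any case. The total number of estimates is then at most some $Q$ that is polynomial in $N$, $D$, and $1/\xi$. Each estimate uses $\lceil2\xi^{-2}\ln(2Q/\delta)\rceil$ runs. Given the past, these runs are independent, identically distributed, and bounded by 1. By Hoeffding's inequality and a union bound, all errors are at most $\xi$ with probability at least $1-\delta$. On this event, Lemma 2 shows that a final round occurs.

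One run of a test requires at most $N$ calls of Draw and one evaluation of a sign. Draw uses training data, the given samplers, and (2), and it does not call itself. Thus the total cost is polynomial. Finally, (2) contains only linear combinations and products on disjoint blocks. Replacing the known densities in (2) by their marginals therefore gives the marginals of $\hat f$. ∎

**Remark 1.** If the inputs and density values are rational numbers of polynomial length, so are all numbers in the algorithm. Indeed, all estimates share a denominator, the step size is fixed, and the polynomial defined by (2) has degree $O(N)$.

## V. Properties of empirical Bayes prediction

The proofs for this section are given in Appendix A.

### A. Conjugate hyperprior

Independent beta distributions form a conjugate prior for $\boldsymbol\alpha$ [1, Theorem 6]. In this hierarchical model, no assumption on $\rho$ is needed.

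**Corollary 1.** Assume Condition 1 on a perfect $k$-ary base tree with $k\ge2$. Let the $\alpha_v$ at the inner nodes be drawn independently from a fixed, known beta distribution. With probability at least $1-\delta$, we can learn $f$ to $L^1$ error $\varepsilon$ at a cost polynomial in $|\mathcal V_{\mathrm p}|$, $r$, $1/\varepsilon$, and $1/\delta$.

### B. Bayes code

Suppose that each $x_\ell$ is a string over a finite alphabet $\mathcal Y$, and that the marginals in Condition 1 are available on any set of positions. Let $y_1,\dots,y_n$ be read from distinct positions of a new data set. Each position may be a known function of the preceding symbols.

**Corollary 2.** Under the assumptions of Theorem 1, with probability at least $1-\delta$, we can learn sequential coding probabilities $\tilde p$ such that
$$\mathbb E\Big[-\sum_{t=1}^n\ln\tilde p(y_t\mid y^{t-1})\Big]\le\mathbb E[-\ln p(y^n)]+\varepsilon .$$
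Here $p$ is the Bayes mixture with the true hyperparameters. The cost is polynomial in $n$, $|\mathcal Y|$, and the quantities in Theorem 1.

The excess $\varepsilon$ refers to the whole sequence. For context trees, the leaf priors can be learned nonparametrically.

**Corollary 3.** Fix $k\ge2$ and $\theta_{\min}>0$. Consider context tree sources over $k$ symbols whose trees follow Definition 1, with each $\iota_v$ zero or at least $\rho$. Let the leaf parameters be drawn independently from arbitrary unknown priors $\pi_v$, supported on probability vectors with entries at least $\theta_{\min}$. Then the conclusion of Corollary 2 holds for a new sequence of length $n$ with a given initial context. The time, and the number and length of the training sequences, are polynomial in $|\mathcal V_{\mathrm p}|$, $n$, $1/\rho$, $1/\varepsilon$, and $\log(1/\delta)$.

### C. Hardness of estimating the hyperparameters

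We now take $r=1$, so that the likelihood is completely known, and write $f_{\boldsymbol\alpha}$ for the marginal density.

**Definition 7.** A *proper learner* has the same access as in Theorem 1. With probability at least $2/3$, it outputs some $\boldsymbol\alpha'$ with $\|f_{\boldsymbol\alpha'}-f_{\boldsymbol\alpha}\|\le\varepsilon$. Its running time is polynomial in $|\mathcal V_{\mathrm p}|$, $1/\varepsilon$, and the bit length of the density values.

We do not require $\boldsymbol\alpha'$ to be close to $\boldsymbol\alpha$, so non-identifiability alone is no obstacle.

**Theorem 2.** The following hold even if $\rho=1/8$ and every $x_\ell$ takes at most three values.

1. If a proper learner exists for binary base trees, then $\mathrm{NP}=\mathrm{RP}$.
2. If a proper learner exists for perfect binary base trees, then a randomized algorithm finds a clique of size $q$ in a graph with $m$ vertices in time $F(q)\,m^{O(1)}$, for some function $F$. Thus this case is W[1]-hard under randomized reductions.

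## VI. Discussion

Theorem 2 limits the approach suggested in [1]. The EM algorithm outputs a value of $\boldsymbol\alpha$. A variational method with independent beta factors effectively does the same, because averaging $p(\tau)$ over independent $\alpha_v$ replaces each of them by its mean. Unless the clique problem has the algorithms described in Theorem 2, no efficient initialization gives these methods a general polynomial-time guarantee. They may, of course, succeed on particular models.

Theorem 1 shows that the predictive goal can nevertheless be reached. The recursion (2) has the same sum-product form as those in [1], but the coefficients at different nodes need not come from common hyperparameters. This freedom makes every correction linear. Moreover, no code has a smaller expected length than the one based on the true hyperparameters. The code of Corollary 2 is therefore also within $\varepsilon$ of the exact hierarchical Bayes code.

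The output describes the observable data only. It does not give a posterior on the hidden tree, which by Example 2 is not determined by $f$ in general.

## VII. Future work

The degree of our polynomial is large, and the algorithm is not yet practical. The optimal sample complexity of efficient learners is unknown to us, as is whether the dependence on $\rho$ can be removed.

Condition 1 does not cover every likelihood of product form. In particular, it excludes image models that regress on pixels in neighboring blocks. Corollary 3 also needs training sequences long enough to visit every context. Removing these restrictions would require a substitute for sampling from $f_c\otimes f_{\bar c}$.

## VIII. Conclusion

We studied prediction with the distribution on full rooted trees when its hyperparameters are unknown. For likelihoods that factorize over blocks, we learned the true Bayes mixture in polynomial time without identifiability or rank conditions. We also proved that fitting the hyperparameters themselves is computationally hard. Thus Bayes optimal prediction can be approached efficiently even in classes where the prior cannot be fitted efficiently.

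## References

[1] Y. Nakahara, S. Saito, A. Kamatsuka, and T. Matsushima, "Probability distribution on full rooted trees," arXiv:2109.12825, 2021.

[2] B. Efron, "Two modeling strategies for empirical Bayes estimation," *Statistical Science*, vol. 29, 2014.

[3] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[4] I. Kontoyiannis, L. Mertzanis, A. Panotopoulou, I. Papageorgiou, and M. Skoularidou, "Bayesian context trees: Modelling and exact inference for discrete time series," arXiv:2007.14900, 2020.

[5] Y. Nakahara and T. Matsushima, "A stochastic model for block segmentation of images based on the quadtree and the Bayes code for it," *Entropy*, vol. 23, 2021.

[6] Y. Nakahara, S. Saito, N. Ichijo, K. Kazama, and T. Matsushima, "Prediction algorithms achieving Bayesian decision theoretical optimality based on decision trees as data observation processes," arXiv:2306.07060, 2023.

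[7] T. Paulichen and V. Freguglia, "Context tree prior distributions based on node weighting with exact Bayes factors," arXiv:2603.25806, 2026.

[8] Y. Nakahara, S. Saito, A. Kamatsuka, and T. Matsushima, "Probability distribution on rooted trees," arXiv:2201.09460, 2022.

[9] H. Zhao, P. Poupart, and G. Gordon, "A unified approach for learning the parameters of sum-product networks," in *Proc. NIPS*, 2016.

[10] I. Aden-Ali and H. Ashtiani, "On the sample complexity of learning sum-product networks," in *Proc. AISTATS*, 2020.

[11] M. Cryan, L. A. Goldberg, and P. W. Goldberg, "Evolutionary trees can be learned in polynomial time in the two-state general Markov model," *SIAM J. Comput.*, vol. 31, 2001.

[12] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Ann. Appl. Probab.*, vol. 16, 2006.

[13] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, 2012.

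[14] X. Tang, Y. Hur, Y. Khoo, and L. Ying, "Generative modeling via tree tensor network states," *Res. Math. Sci.*, vol. 10, 2023.

[15] S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning hidden Markov models using conditional samples," in *Proc. COLT*, 2023.

[16] A. Liu and A. Moitra, "Model stealing for any low-rank language model," in *Proc. STOC*, 2025.

[17] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[18] S. Agmon, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, 1954.

[19] D. Angluin, "Learning regular sets from queries and counterexamples," *Inf. Comput.*, vol. 75, 1987.

[20] L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," *J. ACM*, vol. 35, 1988.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

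## Appendix A

### A. Proof of Corollary 1

Let $a$ be the first parameter of the beta distribution. Then $K:=\mathbb E[\alpha_v^{-a/2}]$ is finite and at least 1. Markov's inequality gives $\Pr\{\iota_v<\rho\}\le\rho^{a/2}K^{d_{\max}}$ for every inner node. Choose
$$\rho=\Big(\frac{\delta}{2|\mathcal V_{\mathrm p}|K^{d_{\max}}}\Big)^{2/a}.$$
The assumption of Theorem 1 then fails with probability at most $\delta/2$. Since $d_{\max}\le\log_2|\mathcal V_{\mathrm p}|$, the value $1/\rho$ is polynomial. Apply Theorem 1 with failure probability $\delta/2$. ∎

### B. Proof of Corollary 2

Put $\gamma:=\varepsilon/(6n|\mathcal Y|)$ and apply Theorem 1 with accuracy $\gamma^2$. Let $\hat F(y^t)$ be the integral of $\hat f$ over the event that the first $t$ symbols read are $y^t$. This is a marginal of $\hat f$, so it can be computed. For fixed $t$, these events partition the sample space. Hence
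$$\sum_{y^t}\big|\max\{\hat F(y^t),0\}-p(y^t)\big|\le\gamma^2 .$$

Let $\hat p_t$ be the distribution of $y_t$ proportional to $\max\{\hat F(y^t),0\}$, or the uniform distribution if all these values vanish. Let $p_t$ be the true conditional distribution. For nonnegative vectors $\boldsymbol a$ and $\boldsymbol b$,
$$|\boldsymbol a|_1\,\Big|\frac{\boldsymbol a}{|\boldsymbol a|_1}-\frac{\boldsymbol b}{|\boldsymbol b|_1}\Big|_1\le2|\boldsymbol a-\boldsymbol b|_1 ,$$
where a zero vector may be normalized to any distribution. Summing over $y^{t-1}$ gives $\mathbb E|p_t-\hat p_t|_1\le2\gamma^2$.

Set $\tilde p_t:=(1-\gamma)\hat p_t+\gamma/|\mathcal Y|$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so
$$\mathrm{KL}(p_t\,\|\,\tilde p_t)\le\frac{|\mathcal Y|}{\gamma}|p_t-\tilde p_t|_2^2\le\frac{2|\mathcal Y|}{\gamma}\big(|p_t-\hat p_t|_1+\gamma^2\big).$$
Its expectation is at most $6|\mathcal Y|\gamma=\varepsilon/n$. Summing over $t$ completes the proof. ∎

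### C. Proof of Corollary 3

The leaves of the base tree are the contexts of length $d=d_{\max}$. Given the tree and its parameters, attach to each context $\ell$ an independent infinite i.i.d. string, with the parameter of the leaf of $T$ at or above $\ell$. The source can be generated by always reading the next unused symbol from the string of the current context. Let $x_\ell$ be the first $n$ symbols of that string. A source sequence of length $n$ is then read from $\boldsymbol x$ as in Corollary 2.

We verify Condition 1. The density $H_v$ is the mixture of i.i.d. distributions under $\pi_v$. Parametrize the simplex by $\boldsymbol s\in[0,1]^{k-1}$, with $\theta_i=s_i\prod_{j<i}(1-s_j)$ for $i<k$. The probability of any value of a block is a polynomial of degree at most $m:=nk^d$ in each $s_i$.

The inequality of A. A. Markov [21] states that $\max|P'|\le2m^2\max|P|$ on $[0,1]$ for polynomials of degree at most $m$. Apply it in each variable. On the grid of spacing $1/(4km^2)$, the maximum of $|P|$ is then at least half its maximum on the cube.

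Thus $P\mapsto\int P\,d\pi_v$ has norm at most 2 with respect to the maximum on the grid. By the Hahn–Banach theorem, it equals $\sum_j\omega_{v,j}P(\boldsymbol s_j)$ over the grid points, with $\sum_j|\omega_{v,j}|\le2$. Condition 1 holds with the i.i.d. distributions at these points, and $r=(4km^2+1)^{k-1}$.

Finally, a training sequence reveals $\boldsymbol x$ if every context is followed by a symbol at least $n$ times. Given any past, the next $d$ symbols form a specified context with probability at least $\theta_{\min}^d$. Let $Q$ be the number of training data sets required by Corollary 2 with failure probability $\delta/2$. By the Chernoff bound, a length of
$$O\big(d\,\theta_{\min}^{-d}\,(n+\log(Qk^d/\delta))\big)$$
suffices for all $Q$ sequences, except with probability $\delta/2$. Since $\theta_{\min}^{-d}$ is polynomial in $|\mathcal V_{\mathrm p}|$, the result follows. ∎

### D. Proof of Theorem 2

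Consider a graph on $\{0,\dots,m-1\}$ and a clique size $2\le q<m$, where $m\ge8$. We construct a model whose marginal distribution can be simulated without knowing a clique, but whose hyperparameters reveal one. Let $t\ge3$ be a constant chosen at the end, and put
$$S:=m^{2t+1},\qquad\sigma:=S^{-3},\qquad\varepsilon:=S^{-7}.$$

*1) Constraints.* For $\boldsymbol z\in[0,S]^q$, impose the following:

- $z_i\notin(a,a+1)$ for $a=0,\dots,m-2$, and $z_i\notin(m-1,S+1)$;
- $mz_i+z_j\notin(ma+b-1,\,ma+b+1)$ for $i<j$ and every nonadjacent ordered pair $(a,b)$, including $a=b$.

Each constraint has the form $|L_g(\boldsymbol z)-c_g|\ge s_g$, with $L_g$ linear, $0\le c_g\le S$, and $1/2\le s_g\le S$. By repeating constraints, we make their number $G\le2m^4$ a power of two.

The vertices of a clique satisfy all the constraints. Conversely, suppose that
$$|L_g(\boldsymbol z)-c_g|\ge s_g-1/(8m)\quad\text{for all }g.\tag{6}$$
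Then each $z_i$ is within $1/(8m)$ of a vertex. Rounding changes $mz_i+z_j$ by at most $1/4$, so the rounded vertices form a clique.

*2) Tables.* For each $g$, define a distribution on two bits by
$$Q_g(\boldsymbol z):=\frac14\begin{pmatrix}1+\sigma s_g&1+\sigma(L_g(\boldsymbol z)-c_g)\\1-\sigma(L_g(\boldsymbol z)-c_g)&1-\sigma s_g\end{pmatrix}.$$
For $\boldsymbol z\in[0,S]^q$, its entries lie in $[1/8,3/8]$, and
$$\det Q_g(\boldsymbol z)=\frac{\sigma^2}{16}\big((L_g(\boldsymbol z)-c_g)^2-s_g^2\big).\tag{7}$$

Expand the product distribution in monomials:
$$\bigotimes_gQ_g(\boldsymbol z)=\sum_{\boldsymbol j}\boldsymbol z^{\boldsymbol j}C_{\boldsymbol j}.$$
Here $C_{\boldsymbol0}$ is a distribution, and every other $C_{\boldsymbol j}$ has total mass zero. The marginal of $C_{\boldsymbol j}$ on pair $g$ is the coefficient of $\boldsymbol z^{\boldsymbol j}$ in $Q_g(\boldsymbol z)$. In particular, it vanishes if $|\boldsymbol j|_1\ge2$.

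Entrywise, $Q_g(\boldsymbol z)/Q_g(\boldsymbol0)$ is 1 plus a linear form whose coefficients have absolute sum at most $4m\sigma$. Since $8m^6\le S$, we have pointwise
$$\sum_{|\boldsymbol j|_1=i}|C_{\boldsymbol j}|\le(4m\sigma G)^iC_{\boldsymbol0}\le(mS^2)^{-i}C_{\boldsymbol0}.\tag{8}$$

*3) The model.* The base tree starts with a chain having one node for each $\boldsymbol j$ with $|\boldsymbol j|_1\le t$. Its length is $J\le(q+1)^t\le m^t$. Each chain node also has a dummy leaf whose sample space is a single point. Below the chain is a perfect binary tree with $4G$ leaves, which take values in $\{0,1,\bot\}$.

In this lower tree, $H_v$ is the point mass on all zeros at each inner node, and the point mass on 1 at each leaf. Two sibling leaves always agree, so we regard them as one bit. Each of the $G$ nodes of height two then carries one pair of bits.

For any hyperparameters, given that $T$ passes the chain, the law of this pair is a mixture of the point mass on $00$ and a product distribution. Such a table has nonnegative determinant. Conversely, every positive table with nonnegative determinant has this form: subtract mass from its $00$ entry until the determinant is zero. Setting $\alpha_v=1$ at the higher nodes of the lower tree realizes any product of such tables.

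Let $\Delta$ be the point mass on $(\bot,\dots,\bot)$. On the chain, set
$$H_{\boldsymbol0}:=\tfrac12(\Delta+C_{\boldsymbol0}),\qquad H_{\boldsymbol j}:=\tfrac12(\Delta+C_{\boldsymbol0}-SC_{\boldsymbol j})\quad(\boldsymbol j\ne\boldsymbol0).$$
These are distributions by (8). Their marginals are obtained by multiplying polynomials truncated at degree $t$. Thus evaluation and sampling take time $S^{O(1)}$, and the values have $S^{O(1)}$ bits, with exponents independent of $t$.

*4) The data hide the clique.* Let $\boldsymbol z$ be a clique. Choose $\boldsymbol\alpha$ so that $T$ stops at chain node $\boldsymbol j\ne\boldsymbol0$ with probability $\boldsymbol z^{\boldsymbol j}/S$, passes the chain with probability $1/2$, and otherwise stops at node $\boldsymbol0$. This is possible because $Jm^t/S\le1/2$.

By (7), the lower tree can realize $\bigotimes_gQ_g(\boldsymbol z)$. There each bit equals 1 with probability at least $1/4$, so every nonzero $\iota_v$ is at least $1/8$. The terms of degrees $1,\dots,t$ cancel, and
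$$f_{\boldsymbol\alpha}=f_0+\frac12\sum_{|\boldsymbol j|_1>t}\boldsymbol z^{\boldsymbol j}C_{\boldsymbol j},\qquad f_0:=\frac14\Delta+\frac34C_{\boldsymbol0}.$$
By (8), $\|f_{\boldsymbol\alpha}-f_0\|\le S^{-2t}$. We can sample from $f_0$ without knowing $\boldsymbol z$.

*5) Any fit reveals a clique.* Suppose that $\|f_{\boldsymbol\alpha'}-f_{\boldsymbol\alpha}\|\le\varepsilon$. Under $\boldsymbol\alpha'$, let $\mu$ be the probability of passing the chain, and let $Q_g'$ be the law of pair $g$ generated by the lower tree. Let $z_i'\in[0,S]$ be $S$ times the probability of stopping at the chain node of the monomial $z_i$.

Comparing the masses of $\Delta$ gives $|\mu-1/2|\le2\varepsilon$. On the four binary values of pair $g$, the marginal of $f_{\boldsymbol\alpha}$ is $\frac34Q_g(\boldsymbol0)$, and that of $f_{\boldsymbol\alpha'}$ is
$$\frac{1-\mu}2Q_g(\boldsymbol0)-\frac12\big(Q_g(\boldsymbol z')-Q_g(\boldsymbol0)\big)+\mu Q_g' .$$
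Replacing $\mu$ by $1/2$ changes this expression by at most $3\varepsilon$ in $L^1$. Hence $\|Q_g'-Q_g(\boldsymbol z')\|\le8\varepsilon$.

The determinant is 1-Lipschitz in this norm on tables with entries in $[0,1]$, and $\det Q'_g\ge0$. Thus $\det Q_g(\boldsymbol z')\ge-8\varepsilon$. By (7) and $s_g\ge1/2$,
$$s_g-|L_g(\boldsymbol z')-c_g|\le256\,\varepsilon/\sigma^2=256/S\le1/(8m).$$
Therefore, $\boldsymbol z'$ satisfies (6) and rounds to a clique.

*6) The reduction.* The base tree has at most $2J+8G\le S$ nodes. A proper learner therefore uses at most $S^C$ steps and samples, where $C$ does not depend on $t$. Choose an integer $t\ge\max\{3,C\}$, and run the learner for $S^C$ steps on samples from $f_0$.

If a clique exists, using $f_0$ in place of $f_{\boldsymbol\alpha}$ lowers the success probability by at most $S^{C-2t}<1/6$. We therefore obtain a clique with probability at least $1/2$, and we can verify it. Since $t$ is constant, the time is polynomial in $m$. This proves the first statement.

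For the second statement, extend the dummy leaves to make the base tree perfect, using one-point sample spaces and $\alpha=0$ on the dummy subtrees. If $m\ge2^J$, the tree has at most $8G\,2^J\le16m^5\le S$ nodes, and the same argument applies. If $m<2^J$, exhaustive search takes time depending only on $q$. ∎

## Appendix B: Pseudocode to learn the marginal distribution

```
Algorithm 1: Learning of the marginal distribution

function CORRECT(v, g, y)
    if <g, β_v> > y + 4Bξ then
        β_v ← β_v − (2Bξ/D) g
        abandon the current round

function VERIFY(v, ψ)
    estimate g ≈ ∫ψ w_v and y ≈ ∫ψ f_v from fresh samples
    CORRECT(v, g, y);  CORRECT(v, −g, −y)
    return g

function DESCEND(u, ψ)
    VERIFY(u, ψ)
    for each child c of u do DESCEND(c, ψ_c)      ▷ Definition 5

procedure MAIN
    β_v ← 0 for all v
    repeat at most N/ξ² + 1 times                 ▷ one round
        for each nonroot node c do BOUND(c)       ▷ Definition 3
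        for each node v do SELECT(v)              ▷ Definition 6
        if the round was not abandoned then
            return the function defined by (2) at the root
    return failure
```
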